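\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true, linkcolor=blue, urlcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{aspt}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\tA}{\tilde{A}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\eR}{\mathrm{error}_R}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\clip}{\mathrm{clip}}
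\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{High-Dimensional List-Decodable Registration with Adversarial Outliers near the Square-Root Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust registration asks for the rotation relating two point sets when most of the given correspondences are wrong. If the outliers are independent and Gaussian, comparing the two Gram matrices can identify as few as about $\sqrt n$ inliers among $n$ correspondences. If the outliers are adversarial, the moment-based guarantees of robust statistics stop at $n^{2/3}$ inliers. We show that the square-root exponent survives an adversary. In our model, the clean points are standard Gaussian in dimension $d$ and are matched up to Gaussian noise of any fixed level. An adversary sees them and replaces all but $k$ correspondences arbitrarily. For every fixed $\eps\in(0,1/2)$, if $d\ge n^{\eps}$ and $k\ge n^{\eps}\max\{\sqrt n,d\}$, then a polynomial-time algorithm returns a polynomial-size list of orthogonal matrices, one of which has vanishing relative Frobenius error with high probability. One additional trusted correspondence suffices to select an accurate member. Order $d$ inliers are necessary, and the term $\sqrt n$ matches a lower bound for low-degree polynomial tests that holds already for random outliers. The algorithm projects onto the span of tensor powers of the rows of the Gram-matrix overlap, and turns this projection into a density increment for the inliers.
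\end{abstract}

\section{Introduction}

Aligning two point sets by a rotation is a basic task in vision, robotics and data integration. When every correspondence is correct, the least-squares rotation is given by a singular value decomposition \cite{Arun87}. When many correspondences are wrong, robust estimators and their convex relaxations are used instead \cite{YangCarlone19,Carlone23}. A central question is how few correct correspondences, or inliers, an efficient algorithm can work with. Wu, Khoo and Wang \cite{WKW26} connected this question to the planted clique problem through the Hadamard product of the two Gram matrices. For $n$ correspondences in dimension $d$, with noiseless Gaussian inliers and independent Gaussian outliers, they showed that the row sums of this product identify the inliers once their number $k$ exceeds a multiple of $\sqrt{(n+d)\log n}$. They were motivated by whether a vanishing inlier fraction can be handled in a more adversarial setting. Their analysis relies on the outliers being random, and it does not apply when the outliers form competing rigid motions or are built from the inliers themselves.

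With a majority of arbitrary outliers, the best one can return is a list of candidates, as in list-decodable learning \cite{CSV17}. That theory applies here, because the inlier matrices $Y_iX_i^\top/\sqrt d$ have a mean proportional to the rotation, of Frobenius norm at most one. Its efficient algorithms use a bound $M$ on the centered directional moments of some order $2m$ of the inlier sample \cite{CSV17,DKS18,KSS18,DKKLP25,HT26}, and such a bound yields at best an error of order $(Mn/k)^{1/(2m)}$. For our matrices $M\gtrsim\max\{d^{-m},d^m/k\}\ge k^{-1/2}$, where the second term comes from the direction of a single inlier. These guarantees are therefore informative only for $k\gg n^{2/3}$, whatever the dimension and the order of the moments.

A similar gap between $n^{2/3}$ and $\sqrt n$ arose for the semirandom planted clique problem \cite{FK01,CSV17}. It was closed, up to lower-order factors, by Buhai, Kothari and Steurer \cite{BKS23} and by B{\l}asiok, Buhai, Kothari and Steurer \cite{BBKS24}. Both works use the randomness of the edges between the clique and the rest of the graph. In registration, an adversary who has seen the inliers also shapes the entries that compare inliers with outliers, so this randomness is unavailable.

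This paper makes two contributions, both for standard Gaussian clean points with Gaussian noise of a fixed level.
\begin{itemize}
\item We give a polynomial-time algorithm that tolerates a fully adaptive adversary whenever
\[
d\ge n^{\eps}\qquad\text{and}\qquad k\ge n^{\eps}\max\{\sqrt n,d\}
\]
for a fixed $\eps\in(0,1/2)$. It returns a polynomial-size list containing a consistent estimate of the rotation (Theorem~\ref{theo:main}). In particular, $n^{1/2+\eps}$ inliers suffice throughout the range $n^\eps\le d\le\sqrt n$. One additional trusted correspondence reduces the list to a single estimate. If $k\ge n^\eps\sqrt{nd}$, the list can instead be cut to the optimal length $O(n/k)$, at any fixed accuracy, without such help.
\item We show that order $d$ inliers are necessary. We also show that, for positive noise and $k\le n^{1/2-\eps}$, low-degree polynomials cannot detect the inliers even among random outliers (Theorem~\ref{theo:lower}). If the low-degree prediction is correct for this problem, then adversarial and random outliers require the same power of $n$ inliers for efficient estimation of the rotation, whenever $d$ is a power of $n$.
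\end{itemize}

The first contribution is the main one, and the second consists of short calculations of a standard kind. Several ingredients of the algorithm have precedents. Enumerating tuples of planted indices and multiplying their rows is used in \cite{BKS23,BBKS24}. Taking the span of all lifted data points, good and bad alike, is the interpolation idea behind Sudan's list decoder \cite{Sudan97}; approximately vanishing polynomials are used for learning in \cite{DK20}. Branching over filtered subsets goes back to \cite{DKS18}, and estimating a mean inside a top eigenspace from a single data point appears in \cite{DKKLT21}. What we add is a way to convert interpolation into a density increment (Lemma~\ref{lem:interp}), and a near-orthogonality property of the inliers that holds for all weightings of the data at once (Lemma~\ref{lem:noise}).

The sections are arranged as follows. Section~\ref{sec:model} states the model. Section~\ref{sec:match} describes the algorithm and its guarantees. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in the appendices.

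\subsection{Notation}
We write $[n]=\{1,\dots,n\}$. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ and $\ip{\cdot}{\cdot}$ are the Frobenius norm and inner product, and $\circ$ is the Hadamard product. For a finitely supported measure $\nu$, we put $\ip{f}{g}_\nu=\sum_u\nu(u)f(u)g(u)$, with norm $\|f\|_\nu$, and $\nu^r$ is the $r$-fold product measure. The tensor power of a function is $f^{\otimes t}(v_1,\dots,v_t)=f(v_1)\cdots f(v_t)$. A \emph{level set} of $f$ is a nonempty set of the form $\{u:f(u)\ge x\}$. The letters $C,c$ denote positive absolute constants. We write $f=\tO(g)$ if $|f|\le g\,(\log n)^{C_\eps}$ for all $n\ge n_\eps$, where $C_\eps$ and $n_\eps$ depend only on $\eps$. The sample size $n$ is always assumed to be large enough in terms of $\eps$.

\section{Model Setting}\label{sec:model}

We observe pairs $(X_u,Y_u)\in\reals^d\times\reals^d$ for $u\in[n]$, arranged as the columns of $X,Y\in\reals^{d\times n}$. As in \cite{WKW26}, $G$ is the set of inliers and $B$ is the set of outliers.

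\begin{aspt}\label{aspt:setup}
Let $R\in\reals^{d\times d}$ be orthogonal and let $\rho\in(0,1]$.
\begin{enumerate}
\item Clean pairs are generated by
\[
Y_i^*=\rho RX_i^*+\sqrt{1-\rho^2}\,Z_i,\qquad i\in[n],
\]
where all $X_i^*$ and $Z_i$ are independent $\mathcal N(\zero,I_d)$ vectors.
\item An adversary who knows $R$ and all clean pairs chooses $G\subseteq[n]$ with $|G|=k$. We observe $(X_i,Y_i)=(X_i^*,Y_i^*)$ for $i\in G$. The pairs indexed by $B=[n]\setminus G$ are chosen by the adversary without restriction.
\end{enumerate}
\end{aspt}

The additive model $Y_i^*=RX_i^*+\sigma Z_i$ takes this form after division by $\sqrt{1+\sigma^2}$. The model of \cite{WKW26} is the case where $\rho=1$ and the outliers are independent Gaussian pairs.

The adversary may leave some pairs in $B$ unchanged, so $G$ is not identifiable and our target is $R$. The adversary may also create $\lfloor n/k\rfloor$ groups that follow unrelated rotations, so a list of at least this length is needed.

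\begin{defn}
For a list $\cL$ of orthogonal matrices, the rotation error is
\[
\eR(\cL):=\min_{Q\in\cL}\frac{\|Q-R\|_F}{\sqrt d}.
\]
\end{defn}
Since $\|Q-R\|_F^2/d=2-2\ip QR/d$, a uniformly random guess has error close to $\sqrt2$.

Call a pair $w=(x,y)$ \emph{admissible} if $\|x\|^2\le2d$ and $\|y\|^2\le 2d$. We replace every observed pair that is not admissible by $(\zero,\zero)$. With high probability this changes no inlier. Define
\[
\phi_w=\frac{yx^\top}{\sqrt d},\qquad \mu=\frac{\rho R}{\sqrt d},\qquad a(w)=\ip{\mu}{\phi_w}.
\]
Thus $\mu$ is the mean of $\phi_w$ for a clean pair, and $\|\mu\|_F=\rho$. Every admissible $w$ satisfies $\|\phi_w\|_F^2\le4d$ and $|a(w)|\le2$. We identify an index $u$ with its observed pair. The product matrix $H=(X^\top X)\circ(Y^\top Y)$ of \cite{WKW26} is then a Gram matrix itself:
\[
K_{uv}:=H_{uv}/d=\ip{\phi_u}{\phi_v}.
\]

An adversary can make some entries of $K$ very large, so we truncate them. Let $L=\log^2n$, let $\clip$ be the projection of $\reals$ onto $[-L,L]$, and set $A_{uv}=\clip(K_{uv})$. We regard the row $A_u$ as the function $v\mapsto A_{uv}$. The row of an inlier $i$ splits into a common signal and a noise term:
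\begin{equation}\label{eq:rows}
A_i=a+\xi_i,\qquad \xi_i(w):=\clip\ip{\phi_i}{\phi_w}-a(w),\qquad |\xi_i(w)|\le2L.
\end{equation}

Finally, fix $\eps\in(0,1/2)$. The regime of interest is
\begin{equation}\label{eq:regime}
d\ge n^\eps,\qquad k\ge n^\eps\max\{\sqrt n,d\}.
\end{equation}
Let $t$ be the smallest even integer with $t\ge400/\eps$, and put
\[
\tau=n^{-\eps/400},\qquad \eta=n^{-\eps/(8t)}.
\]
Under \eqref{eq:regime}, these parameters satisfy
\begin{equation}\label{eq:params}
\frac1d\le\tau^{400},\qquad \frac dk\le\tau^{400},\qquad \frac n{k^2}\le\tau^{800},\qquad \tau^t\le\frac1n,\qquad \eta\ge\tau.
\end{equation}

\section{Interpolation Matching}\label{sec:match}

\subsection{Matching Algorithm with Tensor Powers of the Rows}

The algorithm maintains a set $T\subseteq[n]$ that should contain almost all inliers. It tries to estimate $R$ from $T$, and it also produces smaller sets on which to try again. There are three steps.

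\paragraph{Spectral step.} Keep the indices whose rows are barely affected by truncation:
\begin{equation}\label{eq:Tcirc}
T^\circ=\Big\{u\in T:\ \sum_{v\in T}|K_{uv}-A_{uv}|\le\tau^{200}|T|\Big\}.
\end{equation}
Let $\omega$ give mass $1/|T|$ to each point of $T^\circ$, and let $\bA$ be the self-adjoint operator $(\bA f)(u)=\ip{A_u}{f}_\omega$ on $L^2(\omega)$. Let $P$ project onto its eigenvectors with eigenvalue greater than $\tau^{12}$. Let $\bA^\dagger$ be the inverse of $\bA$ on the range of $P$, and zero on the orthogonal complement. Each $v\in T^\circ$ gives an estimate of $\mu$:
\begin{equation}\label{eq:muhat}
\hat\mu_v=\sum_{u\in T^\circ}\omega(u)\,(\bA^\dagger A_v)(u)\,\phi_u.
\end{equation}
The information that these estimates miss is left in the residual rows $\tA_u=(I-P)A_u$, $u\in T^\circ$. The spectral decomposition of $\bA$ shows that $\tA_u(v)=\tA_v(u)$.

\paragraph{Filtering step.} We next compare residual rows on a set of columns $V\subseteq T^\circ$. Columns that resemble many others are removed first. Define
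\begin{equation}\label{eq:Vcirc}
D_{vv'}=\frac{|K_{vv'}|}{d}+\big|\ip{\tA_v}{\tA_{v'}}_\omega\big|,\qquad
V^\circ=\Big\{v\in V:\ \sum_{v'\in V}D_{vv'}\le\tau^5|V|\Big\},
\end{equation}
and let $\nu$ give mass $1/|V|$ to each point of $V^\circ$. The \emph{filters of $V$} are the level sets in $T^\circ$ of the functions
\begin{equation}\label{eq:filter}
h_j(u)=\ip{\tA_u}{\tA_j}_\nu,\qquad j\in T^\circ.
\end{equation}

\paragraph{Interpolation step.} The filters are useful only if the columns in $V$ carry enough signal. To find better columns, let $\psi_1,\psi_2,\dots$ be an orthonormal basis of the span of $\{\tA_u^{\otimes t}:u\in T^\circ\}$ in $L^2(\nu^t)$. The kernel of the projection onto this span is
\begin{equation}\label{eq:Gamma}
\Gamma(v_1,\dots,v_{2t})=\sum_l\psi_l(v_1,\dots,v_t)\,\psi_l(v_{t+1},\dots,v_{2t}).
\end{equation}
The \emph{refinements of $V$} are the level sets in $V^\circ$ of the functions
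\begin{equation}\label{eq:refine}
g_{\bv}(u)=\|\Gamma(\bv,u,\cdot)\|_{\nu^r},\qquad 0\le r<2t,\quad \bv\in(V^\circ)^{2t-1-r}.
\end{equation}
Here the norm is taken in the last $r$ arguments, and it is the absolute value when $r=0$.

Informally, the threshold $\sqrt n$ arises from two properties of $\Gamma$. Its $L^2$ norm is at most $\sqrt n$, because the span has dimension at most $n$. Its average over tuples of inliers is close to $k$ already when the span is formed from the inlier rows alone, and enlarging the span can only increase this average. The outlier rows can spoil neither property. So when $k\gg\sqrt n$, the kernel is unusually large on inliers, and some refinement is richer in inliers than $V$.

Algorithm~\ref{alg:main} tries all choices up to a constant depth. Branches that reach an empty set are dropped.

\begin{algorithm}[htb]
\caption{Interpolation Matching.}\label{alg:main}
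\begin{algorithmic}[1]
\Require Data matrices $X,Y\in\reals^{d\times n}$; parameter $\eps$.
\State Replace inadmissible pairs by $(\zero,\zero)$ and compute $K$ and $A$.
\State Set $\cL=\varnothing$ and $\mathcal T_0=\{[n]\}$.
\For{$\ell=0,\dots,\lceil800/\eps\rceil$}
  \State Set $\mathcal T_{\ell+1}=\varnothing$.
  \For{each $T\in\mathcal T_\ell$}
    \State Perform the spectral step on $T$.
    \State For each $v\in T^\circ$, add to $\cL$ an orthogonal $Q$ maximizing $\ip{Q}{\hat\mu_v}$.
    \State Set $\cV=\{T^\circ\}$. Repeat $\lceil4t/\eps\rceil$ times: add to $\cV$ all refinements of its current members.
    \State Add to $\mathcal T_{\ell+1}$ all filters of all members of $\cV$.
  \EndFor
\EndFor
\State \Return The list $\cL$.
\end{algorithmic}
\end{algorithm}

\subsection{Consistency Results of Interpolation Matching}

The analysis follows one branch of the search. If the spectral step fails on $T$, then the residual rows retain a signal on the inliers. In that case, each column set $V$ along the branch either has a filter that shrinks $T$ by a power of $n$ and keeps almost all inliers, or has a refinement that increases the ratio $(\text{number of inliers})^2/|V|$ by a power of $n$. Neither improvement can be repeated more than a constant number of times, so the spectral step must eventually succeed.

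Running time is measured in real arithmetic, with eigenvalue and singular value decompositions counted as polynomial-time operations.

\begin{theorem}\label{theo:main}
Fix $\eps\in(0,1/2)$. Suppose Assumption~\ref{aspt:setup} holds with $d\ge n^\eps$ and $k\ge n^\eps\max\{\sqrt n,d\}$. The running time of Algorithm~\ref{alg:main} and the size of its output are $n^{O(\eps^{-4})}$. With probability $1-o(1)$ over the clean pairs, simultaneously for all choices of the adversary,
\[
\eR(\cL)\le\rho^{-1}n^{-\eps^2/10^4}.
\]
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

\begin{rem}
The algorithm is deterministic and uses neither $k$ nor $\rho$. The error vanishes for every fixed noise level, including noise much larger than the signal, and also when $\rho$ decays as a sufficiently small power of $n$. The numerical constants have not been optimized.
\end{rem}

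We now shorten the list. For an orthogonal $Q$, define the score $s_u(Q)=Y_u^\top QX_u/d$. It lies in $[-2,2]$ for admissible pairs. A single clean correspondence says little about $R$ by itself, but it is enough to choose from a list of polynomial size.

\begin{corollary}\label{cor:hint}
Under the conditions of Theorem~\ref{theo:main}, let $(X_0,Y_0)$ be one more clean pair, independent of the observed data. Let $\hat R$ maximize $s_0(Q)$ over $Q\in\cL$. Then, with probability $1-o(1)$,
\[
\|\hat R-R\|_F/\sqrt d\le2\rho^{-1}n^{-\eps^2/10^4}.
\]
\end{corollary}

\begin{proof}
Condition on $\cL$ and apply Inequality~\eqref{eq:HW2} with $M=Q/\sqrt d$. Its failure probability is smaller than every power of $n$. Hence, with probability $1-o(1)$, we have $|s_0(Q)-\rho\ip QR/d|\le L/(4\sqrt d)$ for all $Q\in\cL$. Comparing $\hat R$ with the best member of $\cL$ gives
\[
\|\hat R-R\|_F^2/d\le\eR(\cL)^2+L/(\rho\sqrt d).
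\]
The claim follows from Theorem~\ref{theo:main} and $d\ge n^\eps$.
\end{proof}

Without a trusted pair, the optimal order of list length is reached under a stronger condition on $k$.

\begin{corollary}\label{cor:short}
Under the conditions of Theorem~\ref{theo:main}, suppose also that $k\ge n^\eps\sqrt{nd}$ and that $\rho,\delta\in(0,1]$ are fixed. Given $k$, $\rho$ and $\delta$, one can compute in polynomial time a sublist $\cL'\subseteq\cL$ such that, with probability $1-o(1)$,
\[
|\cL'|\le1+\frac{32}{\rho\delta^2}\cdot\frac nk,\qquad \eR(\cL')\le\delta.
\]
\end{corollary}

\begin{proof}
Put $\zeta=\rho\delta^2/4$. Start $\cL'$ with any member of $\cL$, and let $z(u)=\max_{Q\in\cL'}s_u(Q)$. As long as some $Q\in\cL$ has $s_u(Q)>z(u)+\zeta$ for at least $k/2$ indices $u$, add it to $\cL'$. Each addition increases $\sum_uz(u)\in[-2n,2n]$ by at least $k\zeta/2$. Therefore $|\cL'|\le1+8n/(k\zeta)$.

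Let $Q^*$ be the member of $\cL$ closest to $R$. At termination, at least $k/2$ inliers satisfy $z(i)\ge s_i(Q^*)-\zeta$. So a single $Q\in\cL'$ satisfies $s_i(Q)\ge s_i(Q^*)-\zeta$ on a set $J\subseteq G$ with
\[
|J|\ge\frac{k}{2|\cL'|}\ge\frac{\zeta k^2}{18n}\ge\frac{\zeta n^{2\eps}d}{18}.
\]
Averaging over $J$ and applying Lemma~\ref{lem:scores} gives $\rho\ip QR/d\ge\rho\ip{Q^*}R/d-\zeta-o(1)$. Hence $\|Q-R\|_F^2/d\le2\zeta/\rho+o(1)\le\delta^2$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now examine the two terms in $\max\{\sqrt n,d\}$. The term $d$ is needed for statistical reasons. For the term $\sqrt n$, we use the low-degree framework surveyed in \cite{KWB19}. Let $\bbP_0$ be the law under which all $X_u$ and $Y_u$ are independent standard Gaussian vectors. Under $\bbP_1$, the matrix $R$ is uniform on the orthogonal group, each index is an inlier independently with probability $k/n$, and the outliers are distributed as under $\bbP_0$.

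\begin{theorem}\label{theo:lower}
The following statements hold.
\begin{enumerate}
\item[i)] Let $d\to\infty$ and $k\le d/2$. In Assumption~\ref{aspt:setup}, let $R$ be uniform, let $G=[k]$, and let all outliers be zero. Then any list $\cL$ of at most $e^d$ orthogonal matrices computed from the data has $\eR(\cL)\ge1/2$ with probability $1-o(1)$.
\item[ii)] Fix $\rho\in(0,1)$ and $\eps\in(0,1/2)$. Let $k\le n^{1/2-\eps}$ and let $d\ge1$ be arbitrary. Then, uniformly over polynomials $p$ of degree at most $\log^{3/2}n$ in the entries of $X$ and $Y$,
\[
|\E_{\bbP_1}p-\E_{\bbP_0}p|\le o(1)\sqrt{\mathrm{Var}_{\bbP_0}(p)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:lower}.
\end{proof}

\begin{rem}
Part ii) concerns testing, but it bears on estimation. Suppose $\log n\ll d\ll k$ and an algorithm returns a list with error $o(1)$ under $\bbP_1$. Check whether some $Q$ in the list has average score above $\rho/2$ on some $\lceil k/2\rceil$ indices. By Lemma~\ref{lem:scores}, applied with correlation $\rho$ and with correlation $0$, this test distinguishes $\bbP_1$ from $\bbP_0$. Lowering the exponent $1/2$ in Theorem~\ref{theo:main} would thus give an efficient test where low-degree polynomials fail. This is evidence of hardness and not a proof of it, since low-degree predictions have known exceptions \cite{JV26}.
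\end{rem}

\section{Conclusion}\label{sec:conclusion}

For noisy Gaussian inliers in dimension $d\ge n^\eps$, we showed that the rotation can be list-decoded in polynomial time from $n^\eps\max\{\sqrt n,d\}$ inliers, whatever the other correspondences are. The square-root exponent found in \cite{WKW26} for random outliers therefore persists against an adaptive adversary when $n^\eps\le d\le\sqrt n$.

The result has several limits. The exponent in the running time is very large, so the algorithm is not a practical method. Dimensions $d=n^{o(1)}$ are not covered. We do not know whether the factor $n^\eps$ can be replaced by a power of $\log n$, or whether lists of length $O(n/k)$ can be found efficiently when $k\ll\sqrt{nd}$.

\appendix

\section{Preliminary Lemmas}\label{app:lemmas}

We use two standard Gaussian estimates \cite{Ver18}. First, a $d\times m$ standard Gaussian matrix has spectral norm at most $\sqrt d+\sqrt m+x$ with probability at least $1-e^{-x^2/2}$. Second, the Hanson--Wright inequality states that, for a standard Gaussian vector $W$, a square matrix $N$ and $x>0$,
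\begin{equation}\label{eq:HW}
\bbP\Big(|W^\top NW-\operatorname{tr}N|>C\big(\|N\|_F\sqrt x+\|N\|x\big)\Big)\le2e^{-x}.
\end{equation}
Let $\phi_i^*$ be the matrix $\phi_w$ of the $i$-th clean pair. For a fixed $M$, the variable $(Y_i^*)^\top MX_i^*$ is a quadratic form in $(X_i^*,Z_i)$ whose matrix has the same Frobenius and spectral norms as $M$. Consequently,
\begin{equation}\label{eq:HW2}
\bbP\left(|\ip{M}{\phi_i^*-\mu}|>\frac{L\|M\|_F}{4\sqrt d}\right)\le2e^{-cL}\le n^{-10}.
\end{equation}
In particular, for each fixed admissible $w$,
\begin{equation}\label{eq:noclip}
\bbP\big(|\ip{\phi_i^*}{\phi_w}|>L\big)\le n^{-10}.
\end{equation}

The events constructed in the next two lemmas depend only on the clean pairs, so the conclusions hold for all choices of the adversary at once.

\begin{lem}\label{lem:basic}
Suppose Assumption~\ref{aspt:setup} and \eqref{eq:regime} hold. With probability $1-o(1)$:
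\begin{enumerate}
\item[i)] all clean pairs are admissible;
\item[ii)] $|a(i)-\rho^2|\le L/\sqrt d$ and $|K_{ij}|\le L$ for all distinct $i,j\in G$;
\item[iii)] $\sum_{i\in G}|K_{iu}-A_{iu}|\le54d$ for all $u\in[n]$.
\end{enumerate}
\end{lem}

\begin{proof}
Part i) follows from $\bbP(\chi^2_d>2d)\le e^{-d/8}$ and $d\ge n^\eps$. Part ii) follows from \eqref{eq:HW2}, \eqref{eq:noclip} and a union bound over the clean indices.

For $J\subseteq[n]$, let $X_J^*$ and $Y_J^*$ consist of the clean columns indexed by $J$. Each is a standard Gaussian matrix. Take $x^2=8|J|\log n$ in the spectral norm estimate and sum over all nonempty $J$. With probability $1-o(1)$, both $\|X_J^*\|^2$ and $\|Y_J^*\|^2$ are at most $27(d+|J|\log n)$ for every $J$. Given $u$, let $J=\{i\in G:|K_{iu}|>L\}$. By the Cauchy--Schwarz inequality and the admissibility of $u$,
\[
\sum_{i\in J}|K_{iu}|\le\frac1d\,\|(X_J^*)^\top X_u\|\,\|(Y_J^*)^\top Y_u\|\le54(d+|J|\log n).
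\]
Subtracting $L|J|$ proves iii).
\end{proof}

For a finitely supported measure $\nu$ on admissible pairs, define its \emph{overlap} by
\[
\ov(\nu)=\frac1d\sum_{w,w'}\nu(w)\nu(w')\,|\ip{\phi_w}{\phi_{w'}}|.
\]
The next lemma shows that the noise terms in \eqref{eq:rows} are nearly orthogonal under every measure of small overlap, after a few inliers are removed. The measure may depend on the data in any way.

\begin{lem}\label{lem:noise}
Suppose Assumption~\ref{aspt:setup} and \eqref{eq:regime} hold. With probability $1-o(1)$, for every finitely supported measure $\nu$ on admissible pairs with total mass at most one, there is a set $E_\nu\subseteq[n]$ with $|E_\nu|\le8\tau^{200}k$ such that
\[
\ip{\xi_i}{\xi_j}_\nu=\tO\big(\sqrt{\ov(\nu)}+\tau^{100}\big)\qquad\text{for all distinct }i,j\in G\setminus E_\nu.
\]
\end{lem}

\begin{proof}
In this proof, define $\xi_i$ for every $i\in[n]$ by using $\phi_i^*$ in \eqref{eq:rows}. This agrees with the earlier definition on $G$ when all clean pairs are admissible. Let $q=\lceil\tau^{-200}\rceil$.

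First fix admissible pairs $w_1,\dots,w_q$, and let $\hat\nu$ be their empirical measure. Call an ordered pair $(i,j)$ of distinct indices \emph{bad} if $|\ip{\xi_i}{\xi_j}_{\hat\nu}|>L^2\sqrt{\ov(\hat\nu)}$. By \eqref{eq:noclip}, with probability at least $1-qn^{-10}$ no truncation occurs in $\xi_i(w_1),\dots,\xi_i(w_q)$. In that case
\[
\ip{\xi_i}{\xi_j}_{\hat\nu}=\ip{M_j}{\phi_i^*-\mu},\qquad M_j=\frac1q\sum_{l=1}^q\xi_j(w_l)\phi_{w_l}.
\]
The matrix $M_j$ is independent of $\phi_i^*$, and $\|M_j\|_F^2\le4L^2d\,\ov(\hat\nu)$. By \eqref{eq:HW2}, the pair $(i,j)$ is bad with probability at most $(q+1)n^{-10}\le n^{-8}$. Disjoint pairs are independent, and there are at most $n^{2m}$ families of $m$ pairs. So the probability that there exist $m=2dq$ disjoint bad pairs is at most $n^{-6m}=n^{-12dq}$.

Next take an $n^{-3}$-net of the ball of radius $\sqrt{2d}$ in $\reals^d$. As $d\le n$, it can be chosen with at most $n^{4d}$ points. There are then at most $n^{8dq}$ tuples $(w_1,\dots,w_q)$ with all components in the net. With probability $1-o(1)$, none of them has $2dq$ disjoint bad pairs. We work on this event and on the event in Lemma~\ref{lem:basic}. For each net tuple, deleting the indices in a maximal family of disjoint bad pairs removes at most $4dq\le8\tau^{200}k$ indices and leaves no bad pair.

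Finally, we reduce a general $\nu$ to a net tuple by Maurey's empirical method \cite{Ver18}. Fix the data and $\nu$. Put any missing mass on $(\zero,\zero)$, where $\phi$ and all $\xi_i$ vanish, and draw $w_1,\dots,w_q$ independently from the resulting probability measure. By Hoeffding's inequality, with probability $1-o(1)$ over this draw,
\[
\big|\ip{\xi_i}{\xi_j}_{\hat\nu}-\ip{\xi_i}{\xi_j}_\nu\big|\le L^3/\sqrt q\qquad\text{for all }i,j\in[n].
\]
Also $\E\,\ov(\hat\nu)\le\ov(\nu)+4/q$, so $\ov(\hat\nu)\le2\,\ov(\nu)+8/q$ with probability at least $1/2$. Choose a tuple with both properties and round it to the net. Each $\phi_{w_l}$ moves by at most $3n^{-3}$ in Frobenius norm. Hence each $\xi_i(w_l)$ and the overlap change by at most $n^{-2}$. Let $E_\nu$ be the deleted set of the rounded tuple. Combining these bounds with $q^{-1/2}\le\tau^{100}$ proves the lemma.
\end{proof}

We repeatedly use the following form of Bessel's inequality.

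\begin{lem}\label{lem:bessel}
Let $f_i$, $i\in J$, be vectors in an inner product space with $\|f_i\|^2\le\alpha$ and $|\ip{f_i}{f_j}|\le\beta$ for $i\ne j$. Then every vector $g$ satisfies
\[
\frac1{|J|}\sum_{i\in J}\ip{f_i}{g}^2\le\Big(\frac{\alpha}{|J|}+\beta\Big)\|g\|^2.
\]
\end{lem}

\begin{proof}
The sum is at most $\|g\|^2$ times the largest eigenvalue of the Gram matrix of the $f_i$. By Gershgorin's theorem, that eigenvalue is at most $\alpha+|J|\beta$.
\end{proof}

The next lemma is deterministic. It turns the projection kernel into a density increment.

\begin{lem}\label{lem:interp}
Let $U$ be a set with at most $n$ elements. Let $\nu$ give the same positive mass to each point of $U$, and let $\pi$ be a probability measure on $U$. Let $\mathcal W\subseteq L^2(\nu^t)$ have dimension at most $n$. Define $\Gamma$ and $g_{\bv}$ from an orthonormal basis of $\mathcal W$ as in \eqref{eq:Gamma} and \eqref{eq:refine}, with $U$ in place of $V^\circ$. Suppose that $\lambda>0$ and that some nonzero $f\in\mathcal W$ satisfies
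\[
(\E_{\pi^t}f)^2\ge\lambda^{2t}\sqrt n\,\|f\|_{\nu^t}^2.
\]
Then some level set $V'$ of some $g_{\bv}$ satisfies
\[
\frac{\pi(V')^2}{\nu(V')}\ge\frac{\lambda^2}{1+\log n}.
\]
\end{lem}

\begin{proof}
Expand $f$ in the basis $(\psi_l)$ and apply the Cauchy--Schwarz inequality. This gives
\[
\E_{\pi^{2t}}\Gamma=\sum_l(\E_{\pi^t}\psi_l)^2\ge\frac{(\E_{\pi^t}f)^2}{\|f\|_{\nu^t}^2}\ge\lambda^{2t}\sqrt n.
\]
On the other hand, $\|\Gamma\|_{\nu^{2t}}^2=\dim\mathcal W\le n$.

We pass from $\pi$ to $\nu$ one argument at a time. For $0\le r\le2t$, let
\[
\beta_r=\E_{\mathbf u\sim\pi^{2t-r}}\|\Gamma(\mathbf u,\cdot)\|_{\nu^r}.
\]
Then $\beta_0\ge\lambda^{2t}\sqrt n\ge\lambda^{2t}\beta_{2t}$. So there is a smallest $r<2t$ with $\beta_r\ge\lambda\beta_{r+1}$, and its minimality gives $\beta_r\ge\lambda^{-r}\beta_0>0$. For $\bv\sim\pi^{2t-1-r}$, we have
\[
\beta_r=\E_{\bv}\,\E_\pi g_{\bv},\qquad \beta_{r+1}=\E_{\bv}\|g_{\bv}\|_\nu.
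\]
Hence some nonzero function $g=g_{\bv}$ satisfies $\E_\pi g\ge\lambda\|g\|_\nu$.

It remains to find a level set. List the values of $g$ as $g_1\ge\dots\ge g_{|U|}\ge0$, and put $g_{|U|+1}=0$. Let $V_m$ consist of the first $m$ points. It is a level set whenever $g_m>g_{m+1}$. Let $\nu_0$ be the mass of one point, and let $\gamma$ be the maximum of $\pi(V')/\sqrt{\nu(V')}$ over the level sets of $g$. Summation by parts yields
\begin{align*}
\E_\pi g=\sum_m(g_m-g_{m+1})\pi(V_m)
&\le\gamma\sqrt{\nu_0}\sum_m(g_m-g_{m+1})\sqrt m\\
&=\gamma\sqrt{\nu_0}\sum_mg_m\big(\sqrt m-\sqrt{m-1}\big)
\le\gamma\|g\|_\nu\Big(\sum_{m\le n}\frac1m\Big)^{1/2}.
\end{align*}
Therefore $\gamma^2\ge\lambda^2/(1+\log n)$.
\end{proof}

The last lemma is not needed for Theorem~\ref{theo:main}. It is used in Corollary~\ref{cor:short} and in Section~\ref{sec:lower}.

\begin{lem}\label{lem:scores}
Let the clean pairs be generated with any $\rho\in[0,1]$. With probability $1-o(1)$, for all nonempty $J\subseteq[n]$ and all $Q$ with $\|Q\|\le1$,
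\[
\left|\frac1{|J|d}\sum_{i\in J}(Y_i^*)^\top QX_i^*-\frac{\rho\ip QR}{d}\right|\le C(\sqrt y+y),\qquad y=\frac d{|J|}+\frac{\log n}d.
\]
\end{lem}

\begin{proof}
For fixed $J$ and $Q$, the sum is a Gaussian quadratic form with Frobenius norm at most $\sqrt{|J|d}$ and spectral norm at most one. Apply \eqref{eq:HW} with $x=2d^2+3|J|\log n$. Take a union bound over $J$ and over a $1/2$-net of the spectral unit ball, in spectral norm, of size at most $5^{d^2}$. The deviation is linear in $Q$, so its supremum over the ball is at most twice its maximum over the net.
\end{proof}

\section{Proof of Theorem~\ref{theo:main}}\label{app:main}

We work on the events of Lemmas~\ref{lem:basic} and~\ref{lem:noise}. The rest of the argument is deterministic, and we use \eqref{eq:params} without further mention. The first proposition describes the outcome of the spectral step.

\begin{prop}\label{prop:spectral}
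Let $T\subseteq[n]$ satisfy $|T\cap G|\ge k/2$. There exist a set $G_0\subseteq G\cap T^\circ$, a function $b$ on $T^\circ$ and a number $\theta\ge0$ with the following properties.
\begin{enumerate}
\item[i)] $|(T\cap G)\setminus G_0|=\tO(\tau^{16})k$.
\item[ii)] $\tA_i(v)=b(v)+\xi_i(v)+\tO(\tau^{18})$ for all $i\in G_0$ and $v\in T^\circ$.
\item[iii)] $b(i)=\theta+\tO(\tau^{18})$ and $\|\hat\mu_i-\mu\|_F\le\sqrt\theta+\tO(\tau^{18})$ for all $i\in G_0$.
\item[iv)] $|J|^{-1}\sum_{i\in J}D_{iu}=\tO(\tau^6)$ for all $u\in T^\circ$ and all $J\subseteq G_0$ with $|J|\ge\tau^{-400}$.
\end{enumerate}
\end{prop}

\begin{proof}
Define the operator $\bK$ on $L^2(\omega)$ from $K$ in the same way as $\bA$ is defined from $A$. By \eqref{eq:Tcirc} and the Schur test,
\begin{equation}\label{eq:KA}
\|\bK-\bA\|\le\tau^{200}.
\end{equation}
The Hilbert--Schmidt norm of $\bA$ is at most $L$. So $P$ has rank at most $L^2\tau^{-24}$, and $\|\bK\|\le L+1$. We also have $\|\bA^\dagger\|\le\tau^{-12}$ and
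\begin{equation}\label{eq:pointwise}
(Pf)(v)=\ip{A_v}{\bA^\dagger f}_\omega,\qquad\text{so that}\qquad |(Pf)(v)|\le L\tau^{-12}\|Pf\|_\omega.
\end{equation}
For $f\in L^2(\omega)$, put $\Phi f=\sum_u\omega(u)f(u)\phi_u$. Then
\begin{equation}\label{eq:Phi}
\|\Phi f\|_F^2=\ip{f}{\bK f}_\omega,\qquad \ip{\Phi f}{\mu}=\ip fa_\omega.
\end{equation}

\emph{Part i).} By Lemma~\ref{lem:basic}~iii) and Markov's inequality, at most $54d\tau^{-200}\le54\tau^{200}k$ inliers lie in $T\setminus T^\circ$. By \eqref{eq:Tcirc}, $\ov(\omega)\le(L+1)/d$. Lemma~\ref{lem:noise} therefore gives
\begin{equation}\label{eq:omegaorth}
\ip{\xi_i}{\xi_j}_\omega=\tO(\tau^{100})\qquad\text{for distinct }i,j\in G':=(G\cap T^\circ)\setminus E_\omega,
\end{equation}
and $|G'|\ge k/3$. Apply Lemma~\ref{lem:bessel} to the family $(\xi_i)_{i\in G'}$ and to each vector of an orthonormal basis of the range of $P$. The average of $\|P\xi_i\|_\omega^2$ over $G'$ is then $\tO(\tau^{76})$. Define
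\[
G_0=\{i\in G':\|P\xi_i\|_\omega\le\tau^{30}\}.
\]
Markov's inequality proves i).

\emph{Part ii).} Put $b=(I-P)a$. By \eqref{eq:rows}, $\tA_i=b+\xi_i-P\xi_i$. For $i\in G_0$, Equation~\eqref{eq:pointwise} bounds the last term pointwise by $L\tau^{18}$.

\emph{Part iii).} Put
\[
\bar\mu=\Phi\bA^\dagger a,\qquad \theta=\|\bar\mu-\mu\|_F^2,\qquad \kappa=\ip{a}{\bA^\dagger a}_\omega.
\]
For $i\in G_0$, the difference $\hat\mu_i-\bar\mu=\Phi\bA^\dagger P\xi_i$ has Frobenius norm at most $\sqrt{L+1}\,\tau^{18}$. This proves the second claim. Since $\|\bA^\dagger a\|_\omega\le2\tau^{-12}$, Equations~\eqref{eq:KA} and~\eqref{eq:Phi} give
\[
\theta=\rho^2-2\kappa+\ip{\bA^\dagger a}{\bK\bA^\dagger a}_\omega=\rho^2-\kappa+\tO(\tau^{176}).
\]
By \eqref{eq:pointwise} and Lemma~\ref{lem:basic}~ii),
\[
b(i)=a(i)-\ip{a+\xi_i}{\bA^\dagger a}_\omega=a(i)-\kappa-\ip{P\xi_i}{\bA^\dagger a}_\omega=\rho^2-\kappa+\tO(\tau^{18}).
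\]
Comparing the last two displays proves the first claim.

\emph{Part iv).} The function $b$ lies in the range of $I-P$, where the eigenvalues of $\bA$ are at most $\tau^{12}$. By \eqref{eq:KA} and \eqref{eq:Phi},
\[
\|b\|_\omega^2=\ip ba_\omega=\ip{\Phi b}{\mu}\le\ip{b}{\bK b}_\omega^{1/2}\le\sqrt2\,\tau^6\|b\|_\omega.
\]
Thus $\|b\|_\omega\le\sqrt2\,\tau^6$. For $u\in T^\circ$, the row $\tA_u$ also lies in the range of $I-P$, and $\|\tA_u\|_\omega\le L$. Hence
\[
\ip{\tA_i}{\tA_u}_\omega=\ip{b}{\tA_u}_\omega+\ip{\xi_i}{\tA_u}_\omega,\qquad i\in J.
\]
The first term is $\tO(\tau^6)$. By \eqref{eq:omegaorth} and Lemma~\ref{lem:bessel}, the second has mean square $\tO(\tau^{100})$ over $J$. For the other part of $D_{iu}$, apply Lemma~\ref{lem:bessel} to $(\phi_i)_{i\in J}$ with $\alpha=4d$ and $\beta=L$:
\[
\frac1{|J|}\sum_{i\in J}\frac{K_{iu}^2}{d^2}\le\frac{16}{|J|}+\frac{4L}{d}=\tO(\tau^{400}).
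\]
The Cauchy--Schwarz inequality now gives iv).
\end{proof}

If $\theta\le\eta$, the spectral step has succeeded. Otherwise we measure the quality of a column set $V\subseteq T^\circ$ by
\[
\Psi(V)=\frac{|V\cap G_0|^2}{|V|}.
\]
Note that $\Psi(V)\le|V\cap G_0|\le n$.

\begin{prop}\label{prop:step}
In the setting of Proposition~\ref{prop:spectral}, suppose $\theta>\eta$. Let $V\subseteq T^\circ$ satisfy $\Psi(V)\ge\tau^{-400}$. Then at least one of the following holds.
\begin{enumerate}
\item[i)] Some filter $T'$ of $V$ satisfies $|T'|\le\tau^{1/2}|T|$ and $|G_0\setminus T'|=\tO(\tau^{1/2})k$.
\item[ii)] Some refinement $V'$ of $V$ satisfies $\Psi(V')\ge\eta^{-2}\Psi(V)$.
\end{enumerate}
\end{prop}

\begin{proof}
The set $J=V\cap G_0$ has at least $\Psi(V)\ge\tau^{-400}$ elements. Sum the bound in Proposition~\ref{prop:spectral}~iv) over $u\in V$. By Markov's inequality, only a fraction $\tO(\tau)$ of $J$ is removed in \eqref{eq:Vcirc}. So $S=V^\circ\cap G_0$ satisfies
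\begin{equation}\label{eq:Ssize}
|S|\ge|V\cap G_0|/2.
\end{equation}
Let $\pi$ be the uniform probability measure on $S$. By \eqref{eq:Vcirc} and Lemma~\ref{lem:basic}~ii),
\[
\ov(\nu)\le\tau^5,\qquad \ov(\pi)\le\frac4{|S|}+\frac Ld=\tO(\tau^{400}).
\]
Let $G_1=G_0\setminus(E_\nu\cup E_\pi)$. Then $|G_0\setminus G_1|\le16\tau^{200}k$ and $|G_1|\ge k/4$. For distinct $i,j\in G_1$, Lemma~\ref{lem:noise} gives
\begin{equation}\label{eq:orth}
\ip{\xi_i}{\xi_j}_\nu=\tO(\tau^{5/2}),\qquad \ip{\xi_i}{\xi_j}_\pi=\tO(\tau^{100}).
\end{equation}
Put $s=\|b\|_\nu$. Proposition~\ref{prop:spectral}~ii) then shows that, for distinct $i,j\in G_1$,
\begin{equation}\label{eq:gram}
\|\tA_i\|_\nu\le s+3L,\qquad
\ip{\tA_i}{\tA_j}_\nu=s^2+\ip b{\xi_i}_\nu+\ip b{\xi_j}_\nu+\tO\big(\tau^{5/2}+\tau^{18}s\big).
\end{equation}

\emph{Case $s>\tau$.} We find a filter. By \eqref{eq:orth} and Lemma~\ref{lem:bessel}, the average of $\ip b{\xi_i}_\nu^2$ over $G_1$ is $\tO(\tau^{5/2})s^2$. So the set
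\[
G_2=\{i\in G_1:|\ip b{\xi_i}_\nu|\le s^2/8\}
\]
misses only a fraction $\tO(\tau^{5/2}/s^2)=\tO(\tau^{1/2})$ of $G_1$. Fix $j\in G_2$. By \eqref{eq:gram}, $h_j(i)\ge s^2/2$ for every $i\in G_2\setminus\{j\}$. The filter $T'=\{u\in T^\circ:h_j(u)\ge s^2/2\}$ therefore satisfies $|G_0\setminus T'|=\tO(\tau^{1/2})k$.

To bound its size, use the symmetry of $\tA$, the inequality $|xy|\le(x^2+y^2)/2$, and \eqref{eq:Vcirc}:
\begin{align*}
\|h_j\|_\omega^2&=\sum_{v,v'\in V^\circ}\nu(v)\nu(v')\,\tA_j(v)\tA_j(v')\,\ip{\tA_v}{\tA_{v'}}_\omega\\
&\le\sum_{v\in V^\circ}\nu(v)\tA_j(v)^2\sum_{v'\in V^\circ}\nu(v')D_{vv'}\le\tau^5(s+3L)^2.
\end{align*}
By Markov's inequality and $s>\tau$,
\[
\frac{|T'|}{|T|}=\omega(T')\le\frac{4\tau^5(s+3L)^2}{s^4}=\tO(\tau).
\]
This proves i).

\emph{Case $s\le\tau$.} We find a refinement. Now $|\ip b{\xi_i}_\nu|\le2L\tau$, so \eqref{eq:gram} gives $\|\tA_i\|_\nu\le4L$ and $\ip{\tA_i}{\tA_j}_\nu=\tO(\tau)$ for distinct $i,j\in G_1$. The function
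\[
f=\sum_{i\in G_1}\tA_i^{\otimes t}
\]
belongs to the span used in the interpolation step. Since $\tau^t\le1/n$ and $t$ depends only on $\eps$,
\[
\|f\|_{\nu^t}^2=\sum_{i,j\in G_1}\ip{\tA_i}{\tA_j}_\nu^t\le k(4L)^{2t}+k^2\,\tO(\tau^t)=\tO(k).
\]
By Proposition~\ref{prop:spectral}~ii) and iii),
\[
\E_\pi\tA_i=\theta+\ip{\xi_i}{1}_\pi+\tO(\tau^{18}).
\]
By \eqref{eq:orth} and Lemma~\ref{lem:bessel}, the middle term has mean square $\tO(\tau^{100})$ over $G_1$. As $\theta>\eta\ge\tau$, the average of $\E_\pi\tA_i$ over $G_1$ is at least $\eta/2$. Because $t$ is even, Jensen's inequality gives
\[
\E_{\pi^t}f=\sum_{i\in G_1}(\E_\pi\tA_i)^t\ge\frac k4\Big(\frac\eta2\Big)^t.
\]
In particular, $f$ is nonzero. Put $\lambda=\eta^{-2}$. We have $k\eta^{2t}\ge n^{1/2+3\eps/4}$ and $\lambda^{2t}=n^{\eps/2}$, so
\[
\frac{(\E_{\pi^t}f)^2}{\|f\|_{\nu^t}^2}\ge\frac{k\eta^{2t}}{(\log n)^{C_\eps}}\ge\lambda^{2t}\sqrt n.
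\]
Lemma~\ref{lem:interp}, applied with $U=V^\circ$, provides a refinement $V'$ with $\pi(V')^2/\nu(V')\ge\lambda^2/(1+\log n)$. Here $\pi(V')=|V'\cap G_0|/|S|$ and $\nu(V')=|V'|/|V|$. By \eqref{eq:Ssize},
\[
\Psi(V')=\frac{\pi(V')^2}{\nu(V')}\cdot\frac{|S|^2}{|V|}\ge\frac{\lambda^2}{4(1+\log n)}\Psi(V)\ge\lambda\Psi(V).
\]
This proves ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Let $T\in\mathcal T_\ell$ contain at least $k/2$ inliers, and let $G_0$ and $\theta$ be given by Proposition~\ref{prop:spectral}.

Suppose first that $\theta>\eta$. We have $\Psi(T^\circ)\ge k^2/(9n)\ge\tau^{-400}$. Apply Proposition~\ref{prop:step} to $V=T^\circ$, and then to each refinement that it provides. Every use of alternative ii) multiplies $\Psi$ by at least $\eta^{-2}=n^{\eps/(4t)}$. Since $1<\Psi\le n$, alternative i) must occur after fewer than $\lceil4t/\eps\rceil$ refinements. Hence $\mathcal T_{\ell+1}$ contains a set $T'$ with
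\[
|T'|\le n^{-\eps/800}|T|,\qquad |T'\cap G|\ge|T\cap G|-\tO(\tau^{1/2})k.
\]

Start from $T=[n]$ and follow these sets. Over a constant number of rounds only $o(k)$ inliers are lost, so the hypothesis $|T\cap G|\ge k/2$ persists. If $\theta>\eta$ held in each of the first $\lceil800/\eps\rceil$ rounds, we would reach a set with at most one element and at least $k/2>1$ inliers. So $\theta\le\eta$ in one of these rounds.

In that round, Proposition~\ref{prop:spectral}~iii) gives $\|\hat\mu_i-\mu\|_F\le2\sqrt\eta$ for any $i\in G_0$. An orthogonal $Q$ that maximizes $\ip Q{\hat\mu_i}$ is a nearest orthogonal matrix to $\sqrt d\,\hat\mu_i/\rho$ in Frobenius norm. By the triangle inequality and $t\le401/\eps$,
\[
\frac{\|Q-R\|_F}{\sqrt d}\le\frac2\rho\|\hat\mu_i-\mu\|_F\le\frac4\rho\,n^{-\eps/(16t)}\le\rho^{-1}n^{-\eps^2/10^4}.
\]

It remains to count the work. A set $V$ has at most $2t\,n^{2t}$ refinements and at most $n^2$ filters, and they can be computed in time $n^{O(t)}$. For each $T$, the family $\cV$ thus has $n^{O(t^2/\eps)}=n^{O(\eps^{-3})}$ members. Each spectral step takes polynomial time because $d\le n$, and the maximizers $Q$ are found by singular value decomposition. There are $O(1/\eps)$ rounds, so the running time and $|\cL|$ are both $n^{O(\eps^{-4})}$.
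\end{proof}

\section{Proof of Theorem~\ref{theo:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
\emph{Part i).} Condition on $X_i^*$, $Z_i$ and $RX_i^*$ for $i\in G$, and on any randomness of the estimator. This determines $\cL$. Write $R=R_0+R_1$, where $R_0$ agrees with $R$ on the span of the $X_i^*$, $i\in G$, and vanishes on its orthogonal complement. For orthogonal $Q$, we have $\ip Q{R_0}\le k\le d/2$.

Conditionally, $R_1$ is a uniform isometry between two fixed spaces of dimension $m=d-k\ge d/2$. On each of the two components of $O(m)$, a $1$-Lipschitz function for the Frobenius norm deviates from its mean by more than $x$ with probability at most $2e^{-cmx^2}$ \cite{Ver18}. The function $\ip Q{R_1}$ is $\sqrt d$-Lipschitz and has mean zero on each component. So it exceeds $d/4$ with probability at most $2e^{-cd^2}$. By a union bound, with probability $1-o(1)$ every $Q\in\cL$ has $\ip QR\le3d/4$, and hence $\|Q-R\|_F^2/d\ge1/2$.

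\emph{Part ii).} Put $N=\log^{3/2}n$. Let $\Lambda_S$ be the likelihood ratio, relative to $\bbP_0$, of the law $\bbP_1$ conditioned on $G=S$. Let $\Lambda=\E_G\Lambda_G$. A superscript $\le N$ denotes the orthogonal projection in $L^2(\bbP_0)$ onto polynomials of degree at most $N$. By the Cauchy--Schwarz inequality, it suffices to show that $\|\Lambda^{\le N}\|^2=1+o(1)$.

The Hermite expansion of $\Lambda_S$ involves only the pairs indexed by $S$. A Hermite monomial involving only pairs in $S'\subseteq S$ has the same coefficient in $\Lambda_S$ and in $\Lambda_{S'}$. So, for an independent copy $G'$ of $G$,
\[
\|\Lambda^{\le N}\|^2=\E\ip{\Lambda_G^{\le N}}{\Lambda_{G'}^{\le N}}=\E\|\Lambda_{G\cap G'}^{\le N}\|^2.
\]

Fix $S$ with $|S|=m\ge1$, and let $X_S,Y_S$ be the corresponding $d\times m$ matrices of inliers. Let $\mathcal H_j$ be the span of the Hermite monomials of degree $j$ on $\reals^{d\times m}$. For $f\in\mathcal H_j$ and $g\in\mathcal H_{j'}$, Mehler's formula gives
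\[
\E[f(X_S)g(Y_S)\mid R]=\rho^{j'}\,\E[f(X_S)g(RX_S)\mid R].
\]
This vanishes unless $j=j'$. Averaging over $R$ projects $g$ onto the subspace $\mathcal I_j\subseteq\mathcal H_j$ of $O(d)$-invariant elements. Therefore
\[
\|\Lambda_S^{\le N}\|^2=\sum_{j\le N/2}\rho^{2j}\dim\mathcal I_j.
\]
Taking leading terms embeds $\mathcal I_j$ into the invariant homogeneous polynomials of degree $j$. By the first fundamental theorem for the orthogonal group \cite{Weyl39}, every invariant polynomial is a polynomial in the $m(m+1)/2\le m^2$ inner products of the columns. Counting monomials in these inner products gives
\[
\|\Lambda_S^{\le N}\|^2\le\min\big\{(1-\rho^4)^{-m^2},\ (m+1)^N\big\}.
\]
The first bound is at most $n^{\eps m}$ when $m\le\eps\log n/|\log(1-\rho^4)|$. For larger $m$, we have $N\log(m+1)/m=o(\log n)$, so the second bound is at most $n^{\eps m}$ for large $n$. Finally, $\bbP(|G\cap G'|=m)\le(k^2/n)^m\le n^{-2\eps m}$. We conclude that
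\[
1\le\|\Lambda^{\le N}\|^2\le1+\sum_{m\ge1}n^{-\eps m}=1+o(1).\qedhere
\]
\end{proof}

\end{document}
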